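# A Sharp Analysis of Self-Correction in the Count-Min Sketch with Conservative Updates

Claude

*Autonomous unpublished manuscript*

### Abstract

In the Count-Min Sketch with Conservative Updates (CMS-CU), a request for an item leaves that item's larger counters unchanged, and thereby cancels earlier collisions. We determine how many collisions survive under i.i.d. requests. With $d$ rows of width $w$ and pairwise independent hashing, the worst-case median relative error of an item of popularity $\phi\gg1/w$ is of order $(\phi w)^{-d^2}+1/(\phi w^d)$ in the long run. The exponent in earlier bounds is $d$ rather than $d^2$. For $\eta\ge\phi^{\ln(1/\phi)}$ and constant confidence, CMS-CU needs exactly $\Theta(\phi^{-1}\sqrt{\ln(1/\eta)})$ counters to count such an item within relative error $\eta$. For Zipf popularities and fully random hashing, we find the error up to a factor $1+o(1)$. On a large catalog with Zipf exponent above one, the $dw$ counters are as accurate as a hash table with $w^d$ counters precisely for the ranks $o(w^{d/(d+1)})$.

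## 1 Introduction

Traffic monitors and cache admission policies need request counts for far more items than they can store [10, 11]. The Count-Min Sketch (CMS) [7] hashes every item to one counter in each of $d$ rows of width $w$, and reports the smallest of these counters. With conservative updates [6, 11], a request increments only those counters of the item that are currently smallest. The resulting sketch, CMS-CU, counts popular items almost exactly in experiments [5, 13].

Several works have analyzed CMS-CU. Bianchi et al. [5] used a fluid model to estimate the error floor of unpopular items. Einziger and Friedman [9] obtained recursive bounds from a hierarchy of Bloom filters. For equally popular items, Fusy and Kucherov [12] proved that the relative error vanishes below the peelability threshold of the hash hypergraph. Ben Mazziane and Marfoq [4] bounded the error on streams of distinct items. For plain CMS, Zipf inputs are well understood [1, 8].

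The closest work is the per-item analysis of Ben Mazziane, Alouf and Neglia [2] (see also the journal version [3]). They observed that an item keeps incrementing a counter of a more popular item $i$ only if all its other counters are heavily loaded. If $i$ has popularity $p_i$, this lowers the bound on the relative error caused by unpopular items from order $(wp_i)^{-1}$ to order $(wp_i)^{-d}$. Their analysis treats every such increment as permanent. However, once a counter of $i$ has been pushed above the others, the next request for $i$ skips it and the increment is cancelled.

In this paper, we ask how many increments escape cancellation. To first order, the error of $i$ grows only when all $d$ of its counters are pushed between two consecutive requests for $i$. We prove this for fixed hash functions (Theorem 1) and draw three consequences, which to our knowledge are new.

1. The typical relative error decays with exponent $d^2$, until it reaches the error due to items that share all their counters with $i$. The upper bound holds for every popularity distribution. It is tight in the worst case for every pairwise independent family (Corollary 1).
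2. The memory needed to count a heavy hitter within relative error $\eta$ scales as $\sqrt{\ln(1/\eta)}$ (Theorem 3). The bounds of [2] prescribe at least $\ln(1/\eta)$, and CMS needs $1/\eta$.
3. For Zipf popularities, the error of items well above the error floor is asymptotic to an explicit polynomial in the collision rates (Theorem 4). This tells us which items have bounded error (Corollary 2) and, for exponents above one, gives the limit distribution of the error (Theorem 5).

Section 2 sets up the model. Section 3 contains the general analysis and the configuration rule. Section 4 treats Zipf popularities, and Sec. 5 concludes.

## 2 Background, Notation and Assumptions

### 2.1 Data Stream Model

We mostly keep the notation of [2]. The stream is a sequence $Z(1),Z(2),\dots$ of items from $[N]=\{1,\dots,N\}$. Item $i$ appears $n_i(t)$ times among the first $t$ requests.

### 2.2 Count-Min Sketch with Conservative Updates (CMS-CU)

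Row $r\in[d]$ has a hash function $h_r:[N]\to[w]$. Let $c_i^r(t)$ be the value of counter $h_r(i)$ of that row at time $t$. All counters start at zero. The estimate and the error of item $i$ are
$$\hat n_i(t)=\min_{r\in[d]}c_i^r(t),\qquad e_i(t)=\hat n_i(t)-n_i(t).$$
If $Z(t)=j$, the update is
$$c_j^r(t)=\max\big(c_j^r(t-1),\ \hat n_j(t-1)+1\big),\qquad r\in[d].$$
A counter never exceeds the number of requests hashed to it, which is its value under CMS. A request for $i$ raises $\hat n_i$ by exactly one, so $e_i(t)$ is nonnegative and nondecreasing.

The error in a single row is not monotone:
$$c_i^r(t)-n_i(t)=\#\{\text{increments by other items}\}-\#\{\text{requests for $i$ that skip row $r$}\}.\tag{1}$$
The corresponding identity in [2] omits the last term. It remains valid as an inequality, which is all that the bounds there require.

### 2.3 Our Assumptions

Requests follow the Independent Reference Model: they are i.i.d., with $\Pr(Z(s)=j)=p_j$. The hash functions are independent of each other and of the stream. Each is pairwise independent, meaning that $(h_r(j),h_r(k))$ is uniform on $[w]^2$ for $j\ne k$. Only Sec. 4 uses more independence.

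Fix an item $i$ and write $p=p_i>0$. We study its long-run relative errors
$$\underline\rho_i=\liminf_{t\to\infty}\frac{e_i(t)}{n_i(t)},\qquad \overline\rho_i=\limsup_{t\to\infty}\frac{e_i(t)}{n_i(t)}.$$
The *effective rank* of $i$ is
$$\kappa_i=\sum_{j}\min(1,p_j/p)\in[1,1/p].$$
For $j\ne i$, let $C_j=\{r:h_r(j)=h_r(i)\}$. As in [2], the *load* of the counter of $j$ in row $r$ is $l_j^r=\sum_{k:h_r(k)=h_r(j)}p_k$.

We call $j\ne i$ a *twin* of $i$ if $C_j=[d]$. Every request for a twin raises $\hat n_i$, so almost surely
$$\underline\rho_i\ge\tau_i:=\sum_{j\text{ twin of }i}p_j/p.\tag{2}$$
The same bound applies to any algorithm that sees only the hash values and never underestimates. It is attained by a table with one counter for each of the $w^d$ vectors of hash values.

## 3 Theoretical Analysis of CMS-CU

We first bound the error for fixed hash functions. We then bound its complementary cumulative distribution function (CCDF) from both sides and derive the configuration rule.

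### 3.1 Fixed Hash Functions: The Surviving Collisions

Let $0<\theta<1<\lambda$. An item $j\ne i$ is

- *active* if $l_j^r\ge\theta p$ in every row;
- *supported* if, in every row $r\notin C_j$, its counter is used by an item of popularity at least $\lambda p$.

Supported items are active. The first notion is adapted from [2, Lemma 1]. The role of supported items was noted informally in [13].

Fix a nonempty set of rows $R$. For nonempty $B\subseteq R$ and nonempty $B\subseteq[d]$, respectively, define
$$u_B^+=\sum_{j\text{ active}:\ C_j\cap R=B}\frac{p_j}{p},\qquad u_B^-=\sum_{j\text{ supported}:\ C_j=B}\frac{p_j}{p}.$$
For such a vector $u$, write $|u|=\sum_Bu_B$.

A *minimal cover* of $R$ is a family $\mathcal C$ of sets with union $R$ in which every member has a *private* row, one that lies in no other member. In particular $|\mathcal C|\le|R|$. Define
$$\Phi_R(u)=\sum_{\mathcal C\text{ minimal cover of }R}|\mathcal C|!\prod_{B\in\mathcal C}u_B,\qquad \Phi=\Phi_{[d]}.$$
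For example, $\Phi(u)=u_{\{1,2\}}+2u_{\{1\}}u_{\{2\}}$ when $d=2$.

**Theorem 1 (Error for fixed hash functions).** *Fix the hash functions.*

*(a) Suppose $|u^+|\le1/32$, and let $\Lambda=\Phi_R(u^+)+32|u^+|\,\Phi_R(8u^+)$. Then $\overline\rho_i\le\Lambda$ almost surely, and for every $t$,*
$$\mathbb E[e_i(t)]\le\Lambda(pt+1)+\frac1{(1-\sqrt\theta)^2}\sum_{j\ne i:\ C_j\ne\emptyset}\min(1,p_j/p).\tag{3}$$

*(b) Let $x_r=\sum_{B\ni r}u^-_B$. Almost surely, either $\overline\rho_i\ge\lambda-1$ or*
$$\underline\rho_i\ge\max\left(\frac{\Phi(u^-)}{(1+|u^-|)^d},\ \prod_{r=1}^d\frac{x_r}{1+x_r}\right).\tag{4}$$

**Proof of (a).** *Step 1: inactive items.* This step is a quantitative form of the argument in [2, Lemma 1]. Let $D(t)$ count the requests up to time $t$ in which an inactive item $j\ne i$ increments a counter of $i$.

An inactive item $j$ has a counter of load $l<\theta p$. This counter is not used by $i$, and $p_j<p$. Let $L(s)$ be the number of requests hashed to it up to time $s$. A request for $j$ at time $s+1$ can increment a counter of $i$ only if $L(s)\ge\hat n_j(s)\ge n_i(s)$. Markov's inequality applied to $\theta^{-(L(s)-n_i(s))/2}$ gives
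$$\Pr\big(L(s)\ge n_i(s)\big)\le\big(1+l(\theta^{-1/2}-1)-p(1-\theta^{1/2})\big)^s\le\big(1-p(1-\sqrt\theta)^2\big)^s.$$
Multiply by $p_j$, and sum over $s\ge0$ and over the inactive $j$ with $C_j\neq\emptyset$. This shows that $\mathbb E[D(\infty)]$ is at most the last term of (3). In particular, $D(\infty)$ is almost surely finite.

*Step 2: a dominating system.* We use the monotonicity of the update rule, as in [12]. Define counters $y^r$, $r\in R$, starting at zero and driven by two kinds of letters.

- A request for $i$ is the letter $0$. It replaces each $y^r$ by $\max(y^r,\min_Ry+1)$.
- A request for an active $j$ with $C_j\cap R=B\ne\emptyset$ is the letter $B$, called a *push*. It adds one to $y^r$ for each $r\in B$.

Other requests are ignored. The letters are i.i.d., with $0$ having probability $1/(1+|u^+|)$ and $B$ having probability $u_B^+/(1+|u^+|)$.

By induction, $c_i^r(t)\le y^r(t)+D(t)$ for $r\in R$. For a request for $i$, the induction step uses $\hat n_i\le\min_Rc_i^r$. Any other increment of $c_i^r$ is matched by an increment of $y^r$ or of $D$. Therefore
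$$e_i(t)\le f(t)+D(t),\qquad f(t)=\min_Ry^r(t)-n_i(t).$$
The letter $0$ leaves $f$ unchanged, so $f$ is nondecreasing.

*Step 3: blocks.* Cut the letter sequence into blocks, in the manner of the busy periods of a queue. A block ends as soon as it contains more zeros than pushes. Since $|u^+|<1$, the blocks are finite and i.i.d.

A push raises the spread $\max_Ry-\min_Ry$ by at most one, and a zero lowers a positive spread by one. Suppose the spread is zero when a block starts. Until the last letter, it is then at most the number of pushes minus the number of zeros. This difference is zero just before the last letter, which is a $0$. Hence all the $y^r$ are equal at the end of every block, and the increases $G_1,G_2,\dots$ of $f$ over the blocks are i.i.d.

*Step 4: the increase over one block.* The quantity $y^r-n_i$ increases only at pushes containing $r$. Thus, for each $r\in R$, $G_1$ is at most the number of these pushes. If $G_1>0$, the pushes cover $R$, so they include a minimal cover $\mathcal C$, say of size $k$. If the block has $k+q$ pushes, a private row of a member of $\mathcal C$ shows that $G_1\le q+1$.

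Suppose $q=0$ and some zero comes before the last push. Let $r$ be private to the first push and $r'$ be private to the last. Just before the first zero, $y^r=y^{r'}+1$, so that zero leaves $y^r$ unchanged. This returns $y^r-n_i$ to its initial value. No later push contains $r$, so $G_1=0$. When $q=0$, therefore, only the $k!$ blocks that begin with all their pushes contribute.

The probability of a given block is at most the product of $u_B^+$ over its pushes. A block with $k+q$ pushes has at most $4^{k+q}$ possible patterns of zeros. There are at most $2^{k+q}k!$ ways to place the members of $\mathcal C$ among its pushes. Consequently,
$$\mathbb E[G_1]\le\sum_{\mathcal C}|\mathcal C|!\prod_{B\in\mathcal C}u_B^+\left(1+8^{|\mathcal C|}\sum_{q\ge1}(q+1)(8|u^+|)^q\right)\le\Lambda,$$
where we used $q+1\le2^q$ and $16|u^+|\le1/2$.

*Step 5: conclusion.* Let $\nu(t)\le n_i(t)$ be the number of blocks completed by time $t$. Then $f(t)\le\sum_{b\le\nu(t)+1}G_b$, and the strong law of large numbers gives $\overline\rho_i\le\Lambda$. The event $\{\nu(t)\ge b-1\}$ is determined by the requests that precede block $b$, so it is independent of $G_b$. Hence $\mathbb E[f(t)]\le\Lambda(pt+1)$, which proves (3). ∎

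**Proof of (b).** Suppose $\overline\rho_i<\lambda-1$. By the strong law, from some time on we have $n_k(t)\ge\hat n_i(t)$ for all items $k$ with $p_k\ge\lambda p$. From then on, $\hat n_j(t)\ge\hat n_i(t)$ for every supported $j$.

Consider a later gap between two consecutive requests for $i$, and let $m$ be the value of $\hat n_i$ at its start. A request for a supported $j$ leaves every counter of $j$ at least $m+1$. So if the sets $C_j$ of these requests cover $[d]$, then $e_i$ increases during the gap. The gaps are i.i.d., so $\underline\rho_i$ is at least the probability of such a covering.

In a gap, list the nonempty sets $C_j$ of the supported requests in order. The list starts with $B_1,\dots,B_k$ with probability $\prod_{n}u^-_{B_n}/(1+|u^-|)^k$. These events are disjoint for distinct ordered minimal covers, which gives the first bound in (4).

For the second bound, wait for a set containing row $1$, then for a later set containing row $2$, and so on. Given the earlier stages, stage $r$ finishes before the next request for $i$ with probability $x_r/(1+x_r)$. ∎

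**Comments on Theorem 1.** Suppose each counter of $i$ is pushed at a small relative rate $x$ by items that meet $i$ in that row only. The first term of (1) bounds the relative error by $x$. Theorem 1 shows that the error is about $d!\,x^d$. Since $x$ itself can be of order $(wp)^{-d}$, the exponent $d^2$ appears.

### 3.2 CMS-CU: Upper Bound on the CCDF of the Error

**Theorem 2 (Upper bound for arbitrary popularities).** *Let $K\ge\kappa_i$, $\varepsilon=K/w$, $m\in\{0,\dots,d-1\}$ and $0<v\le1/4$. There is an event $\mathcal E$, depending only on the hash functions, with*
$$1-\Pr(\mathcal E)\le\binom d{m+1}(8\varepsilon)^{m+1}+\frac{8(9\varepsilon)^d}{v},\tag{5}$$
*on which, almost surely,*
$$\overline\rho_i\le\eta_0:=2v\,(v+1/K)^{d-m-1}.\tag{6}$$
*Moreover, $\mathbb E[e_i(t)\mathbf 1_{\mathcal E}]\le\eta_0(pt+1)+4d\varepsilon$ for every $t$.*

**Proof.** Take $\theta=1/4$. As in [2, 8], we first set aside collisions with popular items. Call $j\neq i$ *heavy* if $p_j\ge p/8$, and *light* otherwise. There are at most $8K$ heavy items. Call a row *blocked* if $i$ collides with a heavy item in it. Rows are blocked independently, each with probability at most $8\varepsilon$. The first term of (5) thus bounds the probability that more than $m$ rows are blocked.

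If $j$ is light and $l_j^r\ge p/4$, then
$$\sum_{k\ne j}\min(1,p_k/p)\,\mathbf 1\{h_r(k)=h_r(j)\}\ge1/8.$$
By Markov's inequality, this has probability at most $8\varepsilon$.

For nonempty $B\subseteq[d]$, let $U_B$ be the sum of $p_j/p$ over the light active items with $C_j\supseteq B$. Independence of the rows gives $\mathbb E[U_B]\le Kw^{-|B|}(8\varepsilon)^{d-|B|}$. Hence
$$V=\sum_BK^{|B|-1}U_B\quad\text{satisfies}\quad\mathbb E[V]\le\sum_B\varepsilon^{|B|}(8\varepsilon)^{d-|B|}\le(9\varepsilon)^d.$$
Let $\mathcal E$ be the event that at most $m$ rows are blocked and $V\le v/8$. Then (5) holds.

On $\mathcal E$, let $R$ consist of $d-m$ unblocked rows. Then $u_B^+\le U_B$ and $|u^+|\le V\le1/32$. A cover of $R$ by $k$ sets satisfies $\sum_B(|B|-1)\ge|R|-k$. Therefore
$$\Lambda\le2\Phi_R(8u^+)\le2\sum_{k=1}^{|R|}(8V)^kK^{k-|R|}\le\eta_0.$$
Theorem 1(a) gives (6). The last claim follows from (3) and $\Pr(C_j\ne\emptyset)\le d/w$. ∎

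### 3.3 CMS-CU: Lower Bound on the CCDF of the Error

**Proposition 1 (Lower bound for every pairwise independent family).** *Let $\phi\le1/8$, $\zeta>0$ and $\beta=1-e^{-1/(6\phi w)}$. For all sufficiently large $N$ and every pairwise independent family on $[N]$, each of the following holds for some popularity distribution and some item with $p_i=\phi$:*
$$\Pr\left(\overline\rho_i\ge\max\Big\{\big(1+16\phi w\beta^{1-d}\big)^{-d},\ \frac1{4\phi w^d}\Big\}\right)\ge\frac34-\zeta,\tag{7}$$
$$\Pr(\overline\rho_i\ge1)\ge\beta^d-\zeta.\tag{8}$$

**Proof.** Let $k=\lfloor1/(4\phi)\rfloor\ge1/(6\phi)$. Choose $k+1$ distinct *special* items uniformly at random. The first is $i$ and has popularity $\phi$. The others have popularity $2\phi$. The remaining mass, at least $3/8$, is spread evenly over the ordinary items. By averaging, it suffices to prove (7) and (8) for this random assignment. The use of random keys to make weak hash functions behave ideally is in the spirit of [14].

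Call $(h_1(j),\dots,h_d(j))\in[w]^d$ the *cell* of $j$. The number of items in a cell has mean $N/w^d$ and variance at most $N/w^d$. So the empirical distribution of the cells converges in probability to the uniform one as $N\to\infty$, uniformly over families. This has two consequences:

- with probability $1-o(1)$, the ordinary items of every cell have total popularity at least $1/(4w^d)$;
- up to total variation distance $o(1)$, the cells of the special items are independent and uniform.

We may therefore compute as if both properties held exactly.

In each row, $i$ collides with another special item with probability $1-(1-1/w)^k\ge\beta$. If this happens in all rows, then $\overline\rho_i\ge1$. This proves (8). The second bound in (7) follows from (2).

For the first bound, let $H_r$ be the set of counters of the special items in row $r$. Given which special items collide with each other, $h_r(i)$ is equally likely to have any rank in $H_r$. This yields the classical identity
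$$\mathbb E\left[\frac w{|H_r|}\right]=w\Pr\big(h_r(i)=\max H_r\big)=\sum_{n=0}^{w-1}\Big(1-\frac nw\Big)^k,$$
and the last sum is at most $\sum_{n\ge0}e^{-nk/w}\le1/\beta$.

Take $\lambda=2$. Every ordinary item with its cell in $H_1\times\dots\times H_d$ is supported. Hence
$$\frac1{x_r}\le Y_r:=4\phi w\prod_{s\ne r}\frac w{|H_s|},\qquad \mathbb E[Y_r]\le4\phi w\beta^{1-d}.$$
With probability at least $3/4$, the average of the $Y_r$ is at most $16\phi w\beta^{1-d}$. The AM–GM inequality then gives $\prod_r(1+1/x_r)\le(1+16\phi w\beta^{1-d})^d$. Both alternatives in Theorem 1(b) imply the first bound in (7). ∎

We will use the elementary estimate
$$\frac1\beta-1=\frac1{e^{1/(6\phi w)}-1}\le\min\big(6\phi w,\ 72(\phi w)^2\big).\tag{9}$$

**Corollary 1 (Worst-case median error).** *Fix $d$. Let $\phi\le1/8$, and let $\phi w$ exceed a constant depending on $d$. Over all catalogs, popularity distributions and items with $p_i\ge\phi$, the supremum of the median of $\overline\rho_i$ is*
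$$\Theta\left(\frac1{(\phi w)^{d^2}}+\frac1{\phi w^d}\right),$$
*with constants depending only on $d$.*

**Proof.** Apply Theorem 2 with $K=1/\phi$, $m=0$ and $v=32(9\varepsilon)^d$. Then (5) is below $1/2$, and (6) is $O(\varepsilon^{d^2}+\varepsilon^d\phi^{d-1})$ with $\varepsilon=1/(\phi w)$. The lower bound follows from (7) and (9). ∎

**Comments on Corollary 1.** By (8), the worst-case expected relative error is at least of order $(\phi w)^{-d}$. Bounds on the expectation therefore cannot reveal the exponent $d^2$.

The CCDF bound of [2, Proposition 2] does not reveal it either. In the distribution above, the items beyond rank $w$ have total mass at least $1/4$. When $4\phi w\ge1$, each of them has attenuation factor $\gamma_{i,j}\ge(4\phi w)^{1-d}$ in the notation of [2]. That bound is then vacuous for relative errors below $(4\phi w)^{-d}$.

### 3.4 Heavy-Hitters Use Case: Optimal Configuration

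Choose any pairwise independent family for each $N$ and $w$. Call $(w,d)$ *adequate* for $(\phi,\eta,\delta)$ if $\Pr(\overline\rho_i>\eta)\le\delta$ for every $N$, every popularity distribution and every item with $p_i\ge\phi$.

**Theorem 3 (Memory for a given accuracy).** *Let $\phi\le1/8$, $\delta\le1/2$ and $\phi^{\ln(1/\phi)}\le\eta\le1/2$. The smallest number $wd$ of counters in an adequate configuration is*
$$\Theta\left(\frac1\phi\left(\sqrt{\ln\frac1\eta}+\ln\frac1\delta\right)\right),$$
*with absolute constants.*

**Proof.** Write $L=\ln(1/\eta)$, so that $\sqrt L\le\ln(1/\phi)$. For the upper bound, take
$$w=\lceil128/\phi\rceil,\qquad d=\big\lceil\max\big(8\sqrt L,\ \log_2(2/\delta)\big)\big\rceil.$$
Apply Theorem 2 with $K=1/\phi$, $m=\lfloor d/2\rfloor$ and $v=8\cdot7^{-d}$. Each term of (5) is at most $2^{-d}$, so their sum is at most $\delta$. Since $d\ge3$, we have $v+\phi\le\max(2v,2\phi)\le\max(e^{-d},\sqrt\phi)\le e^{-\sqrt L/2}$. Hence
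$$\eta_0\le2(v+\phi)^{d/2}\le2e^{-2L}\le\eta.$$

For the lower bound, let $(w,d)$ be adequate and put $x=\phi wd$. By (8) and (9), $\delta\ge\beta^d\ge e^{-6x}$. By (7) and (9),
$$L\le d\ln(1+16\phi w)+d^2\ln(1/\beta)\le16x+72x^2.$$
As $L\ge\ln2$, we obtain $x=\Omega(\sqrt L+\ln(1/\delta))$. ∎

On the distribution of Proposition 1, CMS needs $w\ge1/(4\phi\eta)$. By the comments above, a configuration certified by [2, Proposition 2] needs $wd\ge\ln(1/\eta)/(4\phi)$.

## 4 Asymptotic Evaluation on Zipf Popularities

### 4.1 Setting

We now let $p_j\propto j^{-\alpha}$ on $[N]$, with $\alpha>0$ and $d\ge2$ fixed. All hash values are independent and uniform. The width $w$ tends to infinity, $N$ and $i$ may depend on $w$, and we assume
$$\kappa_i=o(w).\tag{10}$$
This holds whenever $wp_i\to\infty$. It implies $i=o(w)$, and is equivalent to it when $\alpha>1$. We write w.h.p. for "with probability tending to one".

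For nonempty $B\subseteq[d]$, consider the items $j>i$ with $C_j=B$ that share their counter with an item of rank less than $i$ in every row outside $B$. Let $u_B$ be the sum of $(i/j)^\alpha$ over these items, and put
$$\pi_B=i^{\,d-|B|}/w^d.$$

### 4.2 The Error to First Order

**Theorem 4 (Asymptotic formula).** *Assume (10) and $i\to\infty$. Then, w.h.p.,*
$$(1-o(1))\,\Phi(u)\le\underline\rho_i\le\overline\rho_i\le(1+o(1))\,\Phi(u).$$

**Proof.** Set
$$a=i/w,\qquad M=a^{-1/4},\qquad \xi=\max\big(6\kappa_i/w,\ 1/\ln(1/a)\big)\to0.$$
We apply Theorem 1 with $R=[d]$, $\theta=1-\xi$ and $\lambda=1+\xi$. The items of rank at most $Mi$ form the *head*, and the others form the *tail*. For large $w$, tail items have $p_j/p\le M^{-\alpha}\le\xi$. Steps 1 and 2 do not use the assumption $i\to\infty$.

*Step 1: reduction to $u^\pm$.* Let $T_j^r$ be the sum of $p_k/p$ over the tail items $k\ne j$ that collide with $j$ in row $r$. Its mean is at most $\kappa_i/w\le\xi/6$. The Chernoff bound states that a sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb E[X]$. Therefore
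$$\Pr(T_j^r\ge\xi)\le2^{-\xi M^\alpha}=o(a).\tag{11}$$

Let $\mathcal F$ be the event that $i$ collides with no other head item and that $T_i^r<\xi$ for all $r$. It fails with probability at most $dMa+o(1)=o(1)$. On $\mathcal F$, only tail items contribute to $u^-$, $u$ and $u^+$, and we have $u^-\le u\le u^+$ and $|u^+|\le d\xi$. Comparison with CMS also gives $\overline\rho_i\le T_i^1<\lambda-1$. So, on $\mathcal F$, Theorem 1 yields
$$(1-o(1))\,\Phi(u^-)\le\underline\rho_i\le\overline\rho_i\le(1+o(1))\,\Phi(u^+).\tag{12}$$

*Step 2: active items.* Let $A_B^+$ and $A_B^-$ be the sets of active and of supported tail items with $C_j=B$. If a tail item $j$ has $l_j^r\ge\theta p$, then one of the following holds in row $r$:

- $j$ collides with an item of popularity at least $(1-3\xi)p$, which has probability at most $(1-3\xi)^{-1/\alpha}a$;
- $j$ collides with two head items, which has probability at most $(Ma)^2=o(a)$;
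- $T_j^r\ge\xi$, which has probability $o(a)$ by (11).

By independence of the rows, uniformly over tail items,
$$\Pr(j\in A_B^+)\le(1+o(1))\,\pi_B.\tag{13}$$

*Step 3: supported items.* There are $i'=\lfloor\lambda^{-1/\alpha}i\rfloor\sim i$ items of popularity at least $\lambda p$. Let $H_r$ be the set of their counters in row $r$, with $h_r(i)$ removed. We have $|H_r|\le i$ and $\mathbb E|H_r|\ge i'-1-i^2/w$, so $|H_r|/i\to1$ in mean.

Given the hash values of the head, tail items belong to $A_B^-$ independently, each with probability
$$\pi_B'=\pi_B\prod_{r\notin B}\frac{|H_r|}{i}.$$
Here $\pi_B'\le\pi_B$, and $\pi_B'/\pi_B\to1$ in mean. Since $A_B^-\subseteq A_B^+$, (13) shows that for some positive sequence $\gamma\to0$,
$$\Pr(j\in A_B^+\setminus A_B^-)\le\gamma\pi_B\quad\text{for every tail item }j.\tag{14}$$

*Step 4: comparing $u^+$ with $u^-$.* Fix $B$. Let $b_1\ge b_2\ge\cdots$ be the values $p_j/p$ of the tail items, followed by zeros. Put
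$$J=\lceil\gamma^{-1/2}/\pi_B\rceil,\qquad\mu=\pi_B\sum_n\min(b_n,b_J)\ge\gamma^{-1/2}b_J.$$
By (14), w.h.p. none of the first $J$ tail items lies in $A_B^+\setminus A_B^-$. The later tail items in that set have total weight at most $\gamma\mu$ in expectation, hence at most $\sqrt\gamma\,\mu$ w.h.p.

Given the head, $\sum_{j\in A_B^-}\min(p_j/p,b_J)$ has mean $\mu\pi_B'/\pi_B$ and variance at most $b_J\mu\le\sqrt\gamma\,\mu^2$. It is thus at least $\mu/2$ w.h.p. Together with $\mathcal F$, these facts give, w.h.p.,
$$u_B^-\le u_B\le u_B^+\le(1+2\sqrt\gamma)\,u_B^-.\tag{15}$$
The polynomial $\Phi$ has nonnegative coefficients and degree $d$, so (12) and (15) prove the theorem. ∎

The vector $u$ has a simple law. Given the hash values of items $1,\dots,i$, the items $j>i$ contribute independently, each to at most one coordinate. The probability $\pi_B''$ of contributing to $u_B$ lies between $\pi_B'$ and $\pi_B$. Hence $\pi_B''/\pi_B\to1$ in probability when $i\to\infty$.

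**Corollary 2 (Bounded or linear error).** *Assume (10), $i\to\infty$ and $Ni^{d-1}/w^d\to y\in[0,\infty]$. Then*
$$\Pr(\underline\rho_i>0)\to(1-e^{-y})^d,\qquad\Pr\Big(\sup_te_i(t)<\infty\Big)\to1-(1-e^{-y})^d.$$

**Proof.** If $y<\infty$, the numbers of items contributing to $u_{\{1\}},\dots,u_{\{d\}}$ converge to independent Poisson variables of mean $y$. The other coordinates vanish w.h.p., because $N\pi_B\to0$ for $|B|\ge2$. If $y=\infty$, all the $u_{\{r\}}$ are positive w.h.p. In both cases, $\Pr(\Phi(u)>0)\to(1-e^{-y})^d$.

We may assume that (12) and (15) hold. If $\Phi(u)>0$, then $\underline\rho_i>0$. If $\Phi(u)=0$, then $\Lambda=0$ in (3), and monotone convergence shows that $e_i(t)$ is almost surely bounded. ∎

### 4.3 The Limit Distribution of the Error

For $\alpha>1$, let $S_B$, $\emptyset\ne B\subseteq[d]$, be independent positive stable variables with
$$\mathbb E\big[e^{-sS_B}\big]=\exp\big(-\Gamma(1-1/\alpha)\,s^{1/\alpha}\big).$$

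**Theorem 5 (Transition at rank $w^{d/(d+1)}$).** *Let $\alpha>1$, $N/w^d\to\infty$ and $i=o(w)$. Put $z=i^{d+1}/w^d$, and let $\rho_i$ denote either $\underline\rho_i$ or $\overline\rho_i$.*

*(a) If $z\to0$, then $\rho_i/\tau_i\to1$ in probability, and $(w^d/i)^\alpha\rho_i\Rightarrow S_{[d]}$.*

*(b) If $z\to z_0\in(0,\infty)$, then, with $\mathcal P$ ranging over the partitions of $[d]$,*
$$(w^d/i)^\alpha\rho_i\ \Rightarrow\ \sum_{\mathcal P}|\mathcal P|!\,z_0^{\alpha(|\mathcal P|-1)}\prod_{B\in\mathcal P}S_B.$$

*(c) If $z\to\infty$, then*
$$(w/i)^{\alpha d^2}\rho_i\ \Rightarrow\ d!\,S_{\{1\}}\cdots S_{\{d\}}.$$

**Proof.** Let $\sigma_B=(i\pi_B)^\alpha=(z\,i^{-|B|})^\alpha$, so that $(i/j)^\alpha=\sigma_B(j\pi_B)^{-\alpha}$.

First suppose $i\to\infty$. Given the hash values of items $1,\dots,i$, the Laplace transform of $(u_B/\sigma_B)_B$ at $(s_B)_B$ is
$$\prod_{j=i+1}^N\Big(1-\sum_B\pi_B''\big(1-e^{-s_B(j\pi_B)^{-\alpha}}\big)\Big).$$
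We have $i\pi_B\le i/w\to0$ and $N\pi_B\ge N/w^d\to\infty$. Comparing monotone sums with integrals gives
$$\pi_B\sum_{j=i+1}^N\big(1-e^{-s(j\pi_B)^{-\alpha}}\big)\to\int_0^\infty\big(1-e^{-sx^{-\alpha}}\big)\,dx=\Gamma(1-1/\alpha)\,s^{1/\alpha}.$$
Hence $(u_B/\sigma_B)_B\Rightarrow(S_B)_B$. For $B=[d]$ we have $\pi_B''=\pi_B$ exactly, and $u_{[d]}=\tau_i$ on $\mathcal F$. Thus $\tau_i/\sigma_{[d]}\Rightarrow S_{[d]}$ even without the assumption $i\to\infty$.

The term of $\Phi$ indexed by a minimal cover $\mathcal C$ has scale
$$\prod_{B\in\mathcal C}\sigma_B=\sigma_{[d]}\Big(z^{|\mathcal C|-1}\,i^{\,d-\sum_{B\in\mathcal C}|B|}\Big)^\alpha,\qquad\sigma_{[d]}=(i/w^d)^\alpha.\tag{16}$$
In cases (b) and (c) we have $i\to\infty$, so Theorem 4 applies. In case (b), (16) shows that exactly the partitions contribute to the limit. In case (c), the partition into singletons dominates, and its scale is $(i/w)^{\alpha d^2}$.

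In case (a), $i$ need not tend to infinity, so we use only (12) and (13). For $T>0$, Markov's inequality and the subadditivity of $x\mapsto\min(1,x)$ give
$$\Pr\big(\mathcal F,\ u_B^+\ge T\sigma_B\big)\le(1+o(1))\,\pi_B\sum_{j\ge1}\min\Big(1,\frac{(j\pi_B)^{-\alpha}}T\Big)\le(1+o(1))\frac{\alpha}{\alpha-1}\,T^{-1/\alpha}.$$
So the variables $u_B^+/\sigma_B$ are tight. Since $u^+_{[d]}=\tau_i$ and $z\to0$, (16) shows that $(\Phi(u^+)-\tau_i)/\sigma_{[d]}\to0$ in probability. Now (2), (12) and the positivity of $S_{[d]}$ prove (a). ∎

**Comments on Theorem 5.** For ranks $i=o(w^{d/(d+1)})$, asymptotically all of the error comes from twins. CMS-CU then matches a table with $w^d$ counters, and no algorithm that sees the same hash values and never underestimates does better to first order. At the critical rank, CMS-CU loses a random factor of constant order. Beyond it, $\rho_i/\tau_i$ diverges and the relative error has order $(i/w)^{\alpha d^2}$.

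## 5 Conclusion and Perspectives

Two mechanisms protect a popular item in CMS-CU. Few requests for other items can increment its counters, as shown in [2]. Its own requests then cancel almost all of these increments, unless every row is hit within one gap. Each mechanism contributes a factor $d$ to the exponent of the typical error. Together they give a tight configuration rule and, for Zipf popularities, the exact asymptotics of the error.

Our results are analytical, and the constants in Theorems 2 and 3 have not been optimized for small sketches. The asymptotic formula does not cover items near the error floor, where $\kappa_i$ is comparable to $w$. It would also be useful to extend the analysis to bursty request processes, whose long gaps make cancellation less effective.
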